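\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\be}{\beta_{\mathrm{eff}}}

\title{A Global Pitchfork without Hysteresis in Two-Party Spatial Competition:\\ Gaussian Satisficing and Log-Concave Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the satisficing model of two-party competition, parties separate when the voter tolerance $q$ is small. Machado and Venegeroles proved that this transition is locally a supercritical pitchfork, provided that three nondegeneracy and sign conditions hold. For the Gaussian satisfaction kernel, we prove these conditions for every log-concave voter density, however skewed, and we determine the entire bifurcation diagram. There is exactly one threshold $q_c$. For $q\ge q_c$ the first-order conditions have a single solution, at which the parties coincide. For $q<q_c$ they have exactly three: an unstable center and two polarized Nash equilibria that differ only in the labels of the parties. The stable equilibrium is continuous in $q$, and gradient adjustment reaches it from any pair of distinct platforms. In this class, therefore, asymmetry produces neither folds nor equilibrium hysteresis. Neither hypothesis can simply be dropped: subcritical pitchforks occur for the Gaussian kernel with a unimodal density, and for a log-concave density with a non-Gaussian kernel.
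\end{abstract}

\section{Introduction}

The spatial theory of competition begins with Hotelling \cite{Hot} and Downs \cite{Dow}, in whose models two competitors are drawn to the median. That conclusion relies on full participation. Once distant voters may abstain, a party that moves inward loses support on its flank, and separation can be an equilibrium. This has been studied for limited ranges of attraction \cite{FFO,SW,FVW}, for declining voter loyalty \cite{BBDH} and for costly voting \cite{WM}.

In the satisficing model of Yang, Abrams, Kernell and Motter \cite{YAKM}, a voter accepts a party with a probability that is a Gaussian function of their distance, with width $q$. When the electorate is also Gaussian, the equilibria have closed forms and make up a single supercritical pitchfork; see \cite{YAKM} and \cite[Proposition~1]{LHD}. The model has since been extended to multivariate Gaussian electorates \cite{Ven} and to parties described by distributions \cite{LHD,LL}. In the latter setting, Liu and Lin \cite{LL} give a linear stability criterion for the center of a symmetric electorate.

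The closest work to ours is that of Machado and Venegeroles \cite{MV}, who allow general kernels and densities. Their Theorem~1 gives a supercritical pitchfork near a critical tolerance, assuming that the center is nondegenerate, that the crossing is transversal and that a cubic coefficient is negative. They check the last two conditions in three symmetric examples. The theorem leaves open how many thresholds there are and which equilibria exist away from the bifurcation point. They also argue that an asymmetric electorate generically unfolds the pitchfork, which can lead to an S-shaped diagram with hysteresis.

Here we settle these questions for the Gaussian kernel and all log-concave densities. First, the three conditions always hold and the threshold is unique. Second, the pitchfork is global: it contains every solution of the first-order conditions, at every tolerance. Third, we show by examples that the result extends neither to all unimodal densities nor to all kernels admitted in \cite{MV}. The main step is to prove that every polarized stationary profile is a nondegenerate local maximum of the potential of the game. Log-concavity plays a comparable role in the uniqueness of locally optimal scalar quantizers \cite{Tru,Kie}.

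Section~\ref{s:model} describes the model and Section~\ref{s:main} states the results. Section~\ref{s:proof} derives the main theorem from a determinant inequality, which is proved in Section~\ref{s:det}. Section~\ref{s:ex} constructs the examples, and Section~\ref{s:end} closes with open questions.

\section{The Model}\label{s:model}

Voters are distributed on $\mathbb R$ with probability density $\rho$, and the parties choose platforms $u$ and $v$. A voter at $x$ accepts the platform $u$ with probability $k((x-u)/q)$, independently across parties. She votes for an accepted party chosen at random, and abstains if there is none. With $g=1-k/2$, the parties maximize the vote shares
\[
V_1(u,v)=\int k\Big(\frac{x-u}{q}\Big)\,g\Big(\frac{x-v}{q}\Big)\rho(x)\,dx,\qquad V_2(u,v)=V_1(v,u).
\]

\begin{assumption}\label{a:k}
The kernel is Gaussian: $k(x)=e^{-x^2/2}$.
\end{assumption}

\begin{assumption}\label{a:r}
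The density is log-concave: $\rho=e^{-\phi}$ on an interval $(x_-,x_+)$, possibly unbounded, with $\phi$ convex, and $\rho=0$ elsewhere.
\end{assumption}

No symmetry is required, and $\rho$ may jump at the ends of its support. The class includes the uniform, exponential, logistic, Gumbel and skew-normal densities, and the gamma and beta densities with shape parameters at least one.

\begin{remark}\label{r:pot}
As observed in \cite{LHD}, the game has an exact potential in the sense of \cite{MS}. With $A(u)=\int k((x-u)/q)\rho(x)\,dx$, it is
\[
P(u,v)=V_1(u,v)+A(v)=V_2(u,v)+A(u).
\]
We have $0<P\le A(u)+A(v)$, $P(u,u)\ge\frac32A(u)$ and $A(\pm\infty)=0$. Hence $P$ attains its maximum, and each maximizer is a Nash equilibrium.
\end{remark}

A profile is \emph{stationary} if $\partial_uV_1=\partial_vV_2=0$, and \emph{polarized} if $u\ne v$. Nash equilibria, always in pure strategies, are stationary. Stability refers to the gradient adjustment of \cite{YAKM},
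\begin{equation}\label{e:flow}
(\dot u,\dot v)=(\partial_uV_1,\partial_vV_2)=\nabla P(u,v).
\end{equation}

\section{Main Results}\label{s:main}

Following \cite{MV}, put $m=(u+v)/2$ and $d=(u-v)/2$, and write the first-order conditions as $F^+:=\frac12\partial_mP=0$ and $F^-:=\frac12\partial_dP=0$. A \emph{center} is a number $m_0(q)$ such that $(m_0,m_0)$ is stationary. At a center set $\alpha(q)=\partial_mF^+$ and $\mu(q)=\partial_dF^-$. If $\alpha\ne0$, we can eliminate $m$ by means of $F^+=0$, which leaves
\[
F^-=\mu(q)\,d+\be(q)\,d^3+o(d^3).
\]
Theorem~1 of \cite{MV} assumes $\alpha\neq0$, $\mu'\ne0$ and $\be<0$ at a zero of $\mu$.

\subsection{Equilibria in the Log-Concave Case}

\begin{theorem}[Global pitchfork]\label{t:main}
Under Assumptions~\ref{a:k} and~\ref{a:r} there is $q_c\in(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] \emph{Threshold.} For every $q>0$ there is exactly one center $m_0(q)$. It is analytic in $q$, and $\alpha(q)<0$. The only zero of $\mu$ is $q_c$, and $\mu'(q_c)<0$ and $\be(q_c)<0$.
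\item[(b)] \emph{Convergence regime.} For $q\ge q_c$, the profile $(m_0,m_0)$ is the only stationary profile and the unique Nash equilibrium.
\item[(c)] \emph{Divergence regime.} For $q<q_c$ there are exactly three stationary profiles. One is $(m_0,m_0)$, a saddle of $P$. The others are $(m_*\pm d_*,m_*\mp d_*)$ with $d_*>0$. They are strict Nash equilibria and nondegenerate global maxima of $P$.
\item[(d)] \emph{Polarized branch.} The functions $m_*$ and $d_*$ are analytic on $(0,q_c)$, and $d_*(q)/q$ decreases strictly from $\infty$ to $0$. As $q\uparrow q_c$,
\[
m_*(q)\to m_0(q_c),\qquad d_*(q)^2\sim\frac{\mu'(q_c)}{\be(q_c)}\,(q_c-q).
\]
\item[(e)] \emph{Global stability.} For $q\ge q_c$, every solution of \eqref{e:flow} converges to $(m_0,m_0)$. For $q<q_c$, every solution with $u(0)\ne v(0)$ converges to the polarized equilibrium with the same ordering of the parties.
\end{enumerate}
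\end{theorem}

\subsection{Hysteresis}

By Theorem~\ref{t:main}, each tolerance has exactly one stable stationary profile up to relabeling, and this profile is continuous in $q$. The long-run platforms therefore do not depend on the history of $q$. In particular, with the Gaussian kernel, the S-shaped diagram proposed in \cite{MV} does not arise for any log-concave electorate. This is a statement about equilibria. It does not exclude the transient delay, also discussed in \cite{MV}, that occurs when $q$ crosses $q_c$ at finite speed.

\subsection{Examples Outside the Hypotheses}

We call a pitchfork \emph{subcritical} if $\alpha<0$, $\mu=0$, $\mu'\neq0$ and $\be>0$.

\begin{proposition}\label{p:ex}
\begin{enumerate}
\item[(a)] For the Gaussian kernel, some smooth positive unimodal density has a subcritical pitchfork. For $q$ slightly below the critical value, a stable center coexists with a polarized Nash equilibrium that maximizes $P$.
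\item[(b)] A subcritical pitchfork occurs for some smooth symmetric log-concave density and some smooth even kernel that decreases strictly in $|x|$ and satisfies Assumption~1 of \cite{MV}.
\item[(c)] For the Gaussian kernel and some smooth symmetric unimodal density, $\mu$ changes sign at least three times.
\end{enumerate}
\end{proposition}

\section{Proof of the Global Pitchfork}\label{s:proof}

We write $\av N=\int N\rho\,dx$. We use Ibragimov's theorem \cite{Ibr} that convolution with a log-concave density preserves both log-concavity and unimodality. Our other tool is a form of the classical variation-diminishing property of log-concave densities \cite{Kar}.

\begin{lemma}[Single crossing]\label{l:sc}
Let $N$ and $W$ be bounded $C^1$ functions with bounded derivatives.
\begin{enumerate}
\item[(a)] If $\av N=0$ and, for some $x_0$, $(x-x_0)N(x)\ge0$ for all $x$, then $\av{N'}\ge0$. The inequality is strict if $N$ has finitely many zeros, all in $(x_-,x_+)$. In particular it is strict if $x_0$ is the only zero.
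\item[(b)] If $W>0$ and $N/W$ is strictly increasing, then $\av{N'}\av W>\av N\av{W'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Unless $N$ vanishes on the support, $\av N=0$ forces $x_0\in(x_-,x_+)$. Let $\phi'$ be the right derivative of $\phi$. Integration by parts gives
\[
\av{N'}=\big[N\rho\big]_{x_-}^{x_+}+\int N(x)\big(\phi'(x)-\phi'(x_0)\big)\rho(x)\,dx ,
\]
and all terms are nonnegative. Under the extra hypothesis the integral is positive unless $\phi'$ is constant. In that case some endpoint is finite, and its boundary term is positive.

(b) Apply (a) to $\av WN-\av NW$.
\end{proof}

\subsection{First-Order Conditions in Normalized Coordinates}\label{s:coord}

Affine changes of variable preserve log-concavity. When examining a given profile, we may therefore take $q=1$, $m=0$ and $d\ge0$. Put $s=d^2$ (in general units, $s=d^2/q^2$) and
\begin{gather*}
k_1=k(x-d),\qquad k_2=k(x+d),\qquad C=\cosh dx,\qquad t=\frac{\tanh dx}{d},\\
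b=\frac{k_1+k_2}2=e^{-s/2}kC,\qquad J=k_1k_2=e^{-x^2-s},\qquad \eta=\frac Jb=\frac b{C^2}.
\end{gather*}
Then $t'=C^{-2}=1-st^2$, $b'=-b(x-st)$ and $\eta'=-\eta(x+st)$. For $x\ge0$ we have
\begin{equation}\label{e:t}
x/C\le t\le x\le(1+sx^2/3)\,t,\qquad \eta\le e^{-s/2}k,\qquad\eta\le C^{-2}.
\end{equation}
Define the even functions $H,E$ and the odd functions $F,G$ by
\[
H=b\Big(1-\frac\eta4\Big),\quad E=b\Big(xt-1+\frac\eta2\Big),\quad F=b\Big(x-st-\frac{x\eta}2\Big),\quad G=b\Big(t+\frac{x-t}s\Big).
\]
They are analytic in $s$, with $t=x$ and $(x-t)/s=x^3/3$ at $s=0$. Direct differentiation gives
\begin{equation}\label{e:id}
F=-H',\qquad E=2\partial_sH=\tfrac12J-(bt)',\qquad \partial_sF=-\tfrac12E',\qquad\partial_sE=-E-\tfrac12G'.
\end{equation}
We have $P=2\av H$, $F^+=\av F$ and $F^-=d\av E$. Equivalently, $\partial_uP=\av{F_1}$ and $\partial_vP=\av{F_2}$, where
\[
F_1=F+dE=(x-d)k_1\,g(x+d),\qquad F_2=F-dE=(x+d)k_2\,g(x-d).
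\]

Call a profile \emph{balanced} if $\av F=\av E=0$. For $d>0$ this means that it is stationary. For $d=0$ it means that it is a center with $\mu=0$. Reflecting $\rho$ preserves balance. Set
\[
\mathcal D=\av{F'}\av{G'}-\av{E'}^2,\qquad \mathcal T=\av{F'}\av{xE'}-\av{E'}\av{xF'}.
\]
Near a balanced profile with $\av{F'}\neq0$, solve $\int F(\frac{x-m}q)\rho\,dx=0$ for $m=m(s,q)$. Let $\mathcal E(s,q)=\int E(\frac{x-m}q)\rho\,dx$ along this solution. By \eqref{e:id}, at the balanced profile,
\begin{equation}\label{e:red}
\partial_s\mathcal E=-\frac{\mathcal D}{2\av{F'}},\qquad \partial_q\mathcal E=-\frac{\mathcal T}{\av{F'}}.
\end{equation}
When $d=0$, these two numbers are $\be$ and $\mu'$. Formula \eqref{e:red} does not use log-concavity.

Each $F_i$ has a single zero, so Lemma~\ref{l:sc} gives
\begin{equation}\label{e:a}
\av{F_i}=0\quad\Longrightarrow\quad a_i:=\av{F_i'}>0 .
\end{equation}
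At a balanced profile, therefore, $\av{F'}>d\,|\av{E'}|$. Let $B=\av J$ and $M=\av{x^2J}/B$. From \eqref{e:id} and $F-sG=(1-2s)bt-xJ/2$, a balanced profile satisfies
\begin{equation}\label{e:mom}
\av{(bt)'}=B/2,\qquad\av{(xJ)'}=B(1-2M),\qquad\av{F'}=s\av{G'}+B(M-s).
\end{equation}
With $c=B(M-s)/2$ we have $P_{uv}=-c$, $P_{uu}=c-a_1$ and $P_{vv}=c-a_2$. Hence, at a balanced profile,
\begin{equation}\label{e:hess}
\partial_m^2P=-(a_1+a_2)<0,\qquad \det\nabla^2P=a_1a_2-c(a_1+a_2)=s\mathcal D .
\end{equation}

Finally, for $z>0$ let
\[
h(z)=\frac{g'(z)}{g(z)}=\frac z{2e^{z^2/2}-1},\qquad \psi(z)=-\frac{h'(z)}{h(z)}=z-\frac1z+h(z)=\frac z{g(z)}-\frac1z .
\]
Then $0<h\le z/(1+z^2)\le\frac12$. Since $g-zg'=1-(1+z^2)k/2>0$, the function $\psi$ increases strictly from $-\infty$ to $\infty$. When $d=0$ it equals $E/F$. When $d>0$, the ratio
\begin{equation}\label{e:R}
R(y):=\frac{F_1(y)}{F_2(y)}=\frac{h(y-d)}{h(y+d)}=\exp\int_{y-d}^{y+d}\psi\qquad(y>d)
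\end{equation}
increases strictly from $0$ to $\infty$.

\subsection{Transversality and Nondegeneracy}

\begin{lemma}[Transversality]\label{l:T}
At every balanced profile, $\mathcal T>0$.
\end{lemma}

\begin{proof}
Let $\Phi=\av{F'}E-\av{E'}F$. Then $\av\Phi=\av{\Phi'}=0$ and $\mathcal T=\av{x\Phi'}$. For $d>0$ we have $\Phi=(a_2F_1-a_1F_2)/(2d)$, so $\Phi<0$ on $[-d,d]$. This also holds for $d=0$, because $E(0)<0$.

On $(d,\infty)$, the ratio $\Phi/F_1$ equals $(a_2-a_1/R)/(2d)$, or $\av{F'}\psi-\av{E'}$ if $d=0$. It increases strictly from negative to positive values. Moreover
\[
\frac{F_1}H=\frac{2(x-d)}{1+e^{-2dx}/g(x+d)}
\]
is positive and increasing there. Together with the reflected statements, this shows that $\Phi$ has exactly two zeros $x_1<x_2$ and is negative exactly between them. It also shows that $\Phi/H$ increases strictly to $\infty$ on $[x_2,\infty)$.

After a reflection we may assume $\nu:=\av{x\Phi}/\av H\ge0$. The function $N=(x-x_1)\Phi-\nu H$ has mean zero and is nonpositive on $(-\infty,x_2]$, and $N/H$ increases strictly on $[x_2,\infty)$. Lemma~\ref{l:sc} gives $\mathcal T=\av{N'}\ge0$. If $\nu>0$, then $N$ has one zero and the inequality is strict. If $\nu=0$, each $(x-x_i)\Phi$ has mean zero and changes sign only at the other zero of $\Phi$. Then $x_1,x_2\in(x_-,x_+)$, and the inequality is again strict.
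\end{proof}

\begin{proposition}[Nondegeneracy]\label{p:D}
At every balanced profile, $\mathcal D>0$.
\end{proposition}

This is proved in Section~\ref{s:det}.

\subsection{Global Pitchfork Bifurcation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{The center.} A maximizer of $m\mapsto P(m,m)$ is a center. By \eqref{e:a}, this function has negative second derivative at each critical point. So the center is unique, $\alpha<0$, and $m_0$ is analytic. By \eqref{e:red}, Lemma~\ref{l:T} and Proposition~\ref{p:D}, every zero of $\mu$ has $\mu'<0$ and $\be<0$. Thus $\mu$ has at most one zero.

\emph{Counting polarized profiles.} Normalize $q=1$ and fix $d>0$. By \eqref{e:a}, the function $m\mapsto\partial_uP(m+d,m-d)$ has negative derivative at each zero. Its integral over $m$ is $\int F_1\,dx=\frac d2\int J\,dx>0$. It is therefore positive to the left, and negative to the right, of some $m_1(d)\in(-\infty,+\infty]$. This description shows that $m_1$ is continuous. In the same way $\partial_vP$ defines a continuous $m_2(d)\in[-\infty,+\infty)$.

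Stationary profiles with $d>0$ correspond to zeros of $\Delta=m_1-m_2$. At such a zero, implicit differentiation and \eqref{e:hess} give
\[
\Delta'(d)=\Big(\frac{2c}{a_1}-1\Big)-\Big(1-\frac{2c}{a_2}\Big)=-\frac{2s\mathcal D}{a_1a_2}<0 .
\]
So $\Delta$ has at most one zero, and it has none if it is negative for small $d$.

Suppose $\mu\le0$, so that $\mu<0$ or else $\mu=0$ and $\be<0$. For small $d>0$ we then have $F^-<0$ at the solution $m$ of $F^+=0$ near $m_0$. At that point $\partial_uP<0<\partial_vP$, so $m_1<m<m_2$. Hence no polarized profile is stationary, and the center maximizes $P$.

Suppose $\mu>0$. Then the center is a saddle, so $P$ is maximized at a polarized profile. That profile and its relabeling are the only polarized stationary profiles. They are nondegenerate by \eqref{e:hess}. They are strict Nash equilibria because no unilateral deviation leads from one maximizer to the other.

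\emph{Existence of the threshold.} Integrating $2H$ gives
\[
P/q\le\big(2\sqrt{2\pi}-\tfrac12\sqrt\pi\,e^{-s}\big)\sup\rho .
\]
For distinct $u,v\in(x_-,x_+)$ we have $P(u,v)/q\to\sqrt{2\pi}\,(\rho(u)+\rho(v))$ as $q\to0$, and $\rho(u),\rho(v)$ can be taken close to $\sup\rho$. Hence $s\to\infty$ at the maximizers of $P$. By the previous step, $\mu>0$ for small $q$.

Now let $q\to\infty$ and $s=0$. The center maximizes $\int H(\frac{x-m}q)\rho\,dx$, which tends to $H(0)$ for fixed $m$. Since $H$ decreases strictly in $|x|$, it follows that $(x-m_0)/q\to0$ in $\rho$-probability. Thus $q^2\mu(q)=\int E(\frac{x-m_0}q)\rho\,dx\to E(0)=-\frac12$. This proves (a)--(c).

\emph{The branch.} Apply the implicit function theorem to $\mathcal E(s,q)=0$ at each balanced profile, including the one with $s=0$ and $q=q_c$. By \eqref{e:red}, the solution $s(q)$ is analytic with $s'<0$. By uniqueness these local solutions form the polarized branch. Together with $s\to\infty$ as $q\to0$, this proves (d).

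\emph{The dynamics.} Normalize $q=1$. Along a trajectory $P$ is nondecreasing and $P\le A(u)+A(v)$, so at each time one of the platforms lies in a fixed compact set $I$. Choose $\lambda>0$ and $x_*$ such that $\rho(x)e^{\lambda x}$ is nonincreasing on $[x_*,\infty)$. For $u>x_*$,
\[
\partial_uP\le\rho(u)\int_{x_*-u}^\infty z\,k(z)\,g(u+z-v)\,e^{-\lambda z}\,dz .
\]
As $u\to\infty$, the integral tends to $\int zk(z)e^{-\lambda z}dz<0$, uniformly in $v\in I$. So $u$ stays bounded above, and by symmetry the trajectory is bounded. A bounded gradient trajectory converges when there are finitely many critical points. The diagonal $u=v$ is invariant, and for $q<q_c$ it is the stable manifold of the saddle. This proves (e).
\end{proof}

\section{Proof of the Nondegeneracy Inequality}\label{s:det}

Throughout this section the profile is balanced and normalized. For $d\ge\frac34$ we show that $M<s$. For $d<\frac34$ we show that $\av{G'}>\frac{16}9\av{F'}$ and $|\av{E'}|\le\frac43\av{F'}$. We write $\delta=\frac{16}9s$.

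\subsection{The Voters Who Accept Both Parties}

\begin{lemma}\label{l:M}
If $d\ge\frac34$, then $M<s$. If $0<d\le\frac34$, then $M\le\frac{27}{50}$.
\end{lemma}

\begin{proof}
After a reflection, $\theta:=-\av{xJ}/B\ge0$, and $\av{J'}=2\theta B$. Lemma~\ref{l:sc}(b) with $N=xJ$ and $W=J$ gives
\begin{equation}\label{e:var}
M<\tfrac12+\theta^2 .
\end{equation}
The conditions $\av{F_i}=0$ read $\av{k_1'}=\frac B2(d+\theta)$ and $\av{k_2'}=-\frac B2(d-\theta)$. Put $\hat A=\av{k_1}/B$ and $\lambda=\av{k_1'}/\av{k_1}=(d+\theta)/(2\hat A)$. Since $k_1=Je^{(x+d)^2/2}$,
\begin{equation}\label{e:A}
\hat A\ge1+\tfrac12(M-2d\theta+s)\ge1 .
\end{equation}
Since $\av{k_1'}=\frac12\av{(d-x)k_2k_1}$ and $k(z)\le(1+z^2)^{-1/2}$, we also have
\[
0<\lambda\le\tfrac12\sup_z\,(2d+z)k(z)\le\sqrt{s+1/4}.
\]
The function $A=k*\rho$ is log-concave and $(\log A)'(d)=-\lambda$, so $\av{k_2}\le e^{2d\lambda}\av{k_1}$.

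Differentiation shows that $(k_1-\epsilon k_2)/J$ is strictly increasing whenever
\[
1\ge\epsilon\ge\epsilon_*:=\max_{y>d}\frac{y-d}{y+d}\,e^{-2dy}=\frac{e^{-2d\sqrt{1+s}}}{(\sqrt{1+s}+d)^2}.
\]
For such $\epsilon$, Lemma~\ref{l:sc}(b) with $W=J$ yields
\begin{equation}\label{e:th}
4\theta\hat A\,(1-\epsilon e^{2d\lambda})\le(1+\epsilon)d+(1-\epsilon)\theta .
\end{equation}

\emph{Case $d\ge\frac34$.} Take $\epsilon=\epsilon_*$. Then $\epsilon e^{2d\lambda}\le\frac14$ and $\epsilon\le\frac14e^{-15/8}<\frac1{25}$. With $\tau=\theta/d$, \eqref{e:th} gives $\tau(3\hat A-1)\le\frac{26}{25}$, and in particular $\tau<1$. Suppose $M\ge s$. Then \eqref{e:var} gives $\theta^2>s-\frac12\ge s/9$, so $\tau>\frac13$. By \eqref{e:A}, $\hat A\ge1+\frac9{16}(1-\tau)$. Thus $\tau\big(2+\frac{27}{16}(1-\tau)\big)\le\frac{26}{25}$. The left side increases on $[0,1]$ and equals $\frac{25}{24}>\frac{26}{25}$ at $\tau=\frac13$, a contradiction.

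\emph{Case $d\le\frac34$.} Since $\log\frac{y+d}{y-d}+2dy\ge2d(y^{-1}+y)\ge4d$, we may take $\epsilon=e^{-4d}$. Here $\lambda<1$, so $e^{2d\lambda}\le1+\lambda(e^{2d}-1)$. With $\omega=1/(e^{2d}+1)$, \eqref{e:th} gives
\begin{equation}\label{e:th2}
\theta\,\big[4\hat A(1-\omega\lambda)-1\big]\le d\coth2d\le\tfrac12+\tfrac49d .
\end{equation}
The last step uses the convexity of $d\coth 2d$ and $\frac34\coth\frac32<\frac56$. The bracket is at least $3-4\omega=1+2\tanh d\ge1+d$, so $\theta\le\frac12$.

Suppose $M>\frac{27}{50}$. Then $\theta>\frac15$ by \eqref{e:var}. By \eqref{e:A} and $e^{2d}\ge5d$, the left side of \eqref{e:th2} is at least
\[
\theta\Big[4.08+2d^2-4d\theta-\frac{2(d+\theta)}{1+5d}\Big],
\]
which is concave in $\theta$. At $\theta=\frac15$ it equals $(3.68-0.8d+2d^2)/5$. This exceeds $\frac12+\frac49d$, because $2d^2-3.03d+1.18$ has negative discriminant. At $\theta=\frac12$ it is at least $(3.08-2d+2d^2)/2>1$. So \eqref{e:th2} fails for all $\theta\in[\frac15,\frac12]$, a contradiction.
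\end{proof}

\subsection{The Pure Term}

\begin{lemma}\label{l:G}
If $0\le d\le\frac34$, then $\av{G'}>\frac{16}9\av{F'}$.
\end{lemma}

\begin{proof}
Let $p=\frac45-\frac38s$ and
\[
n=\frac{x-t}s-pt+\frac89\,\frac{xk}C,\qquad\text{so that}\qquad bn=G-(1+p)\,bt+\tfrac89e^{s/2}xJ .
\]

\emph{The ratio $bn/H$ is strictly increasing.} It equals $n/(1-\eta/4)$ and is odd. So it suffices to show, for $x\ge0$, that
\[
\Omega:=\frac Ck\Big(n'-\frac{\eta(x+st)}{4-\eta}\,n\Big)>0 .
\]
Put $z=x^2$, $Q=1/(kC)$, $S=Ct$ and $c_0=\frac89-p=\frac4{45}+\frac38s$. Then
\[
\frac Ck\,n'=Q\,(S^2-p)+\tfrac89(1-z-sxt)\ge Q\,(S^2-p)+\tfrac89\big(1-(1+s)z\big).
\]
By \eqref{e:t} and $k\le1-z/2+z^2/8$, we have $n\le x(c_0-z/9+z^2/9)$, where the last factor is positive. Also, using $e^{s/2}\ge1+s/2+s^2/8$,
\[
0\le\frac Ck\,\frac{\eta(x+st)}{4-\eta}\le\frac{(1+s)x}{4e^{s/2}-1}\le\frac38\,x .
\]

Let $a=(1-s)/2$ and $Q_2=1+az+a^2z^2/2$. The bounds $sz/2-s^2z^2/12\le\log C\le sz/2$ give
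\[
0\le Q-Q_2\le Q\,\big(s^2z^2/12+z^3/48\big).
\]
If $z\le\frac45$, then $Q<\frac32$, so $Q-Q_2\le z^2(1+z)/24$, while $S^2-p\ge z-1$. If $z\ge\frac45$, then $S^2\ge p$. In both cases $(Q-Q_2)(S^2-p)\ge-z^2/24$. Since $S^2\ge z+sz^2/3$, we obtain
\begin{align*}
\Omega&\ge Q_2\Big(z+\frac{sz^2}3-p\Big)-\frac{z^2}{24}+\frac89\big(1-(1+s)z\big)-\frac38z\Big(c_0-\frac z9+\frac{z^2}9\Big)\\
&\ge c_0-c_1z+c_2z^2+c_3z^3 .
\end{align*}
For $0\le s\le\frac9{16}$, the coefficients satisfy
\begin{gather*}
c_1=\tfrac89(1+s)+\tfrac38c_0+pa-1\le\tfrac13+\tfrac59s,\qquad c_3=\tfrac1{24}\big((1-s)(3+s)-1\big)\ge0,\\
c_2=a+\tfrac s3-\tfrac12pa^2\ge\tfrac25+\tfrac s{30}-\tfrac{s^2}{10}\ge\tfrac38 .
\end{gather*}
The inequality $(\frac13+\frac59s)^2<\frac32c_0$ holds at $s=0$ and at $s=\frac9{16}$, hence in between by convexity. So $c_0-(\frac13+\frac59s)z+\frac38z^2$ has negative discriminant, and $\Omega>0$.

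\emph{Conclusion.} Since $\av{H'}=0$, Lemma~\ref{l:sc}(b) gives $\av{(bn)'}>0$. By \eqref{e:mom}, this says
\[
\tfrac2B\av{G'}>1+p-\tfrac{16}9e^{s/2}(1-2M).
\]
Using the last identity in \eqref{e:mom},
\[
\tfrac2B\big(\av{G'}-\tfrac{16}9\av{F'}\big)\ge\tfrac29-(1-\delta)(1-p)+\tfrac{16}9\big(1-(1-\delta)e^{s/2}\big)(1-2M).
\]
The coefficient of $1-2M$ is nonnegative and vanishes at $d=0$. For $d>0$, Lemma~\ref{l:M} gives $1-2M\ge-\frac2{25}$. So the right side is at least
\[
\tfrac2{25}-(1-\delta)\big(1-p-\tfrac{32}{225}e^{s/2}\big)\ge0.08-\big(1-\tfrac{16}9s\big)(0.058+0.304s).
\]
The last product is a quadratic in $s$ whose maximum is below $0.077$.
\end{proof}

\subsection{The Coupling Term}

The function $E+\frac43F$ has mean zero, but it is positive far to the left, so Lemma~\ref{l:sc} does not apply to it. We correct it by a function whose derivative has mean zero. The next two lemmas construct the correction and do not involve $\rho$.

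\begin{lemma}\label{l:psi}
For all $z>0$, $\psi(z)\le\frac{21}{20}z-\frac5{12}$.
\end{lemma}

\begin{proof}
The claim is $L_1L_2\ge1$, where $L_1=1-\frac5{12}z+\frac1{20}z^2>0$ and
\[
L_2=\frac1{zh(z)}\ge\frac1{z^2}+1+\frac{z^2}4+\frac{z^4}{24}+\frac{z^6}{192}.
\]
For $z\le\frac43$ we have $L_1\ge\frac12$ and $L_2\ge2$. For $z\ge\frac43$, apply the arithmetic--geometric mean inequality to $\frac1{2z^4},\frac1{2z^4},\frac{z^2}{48},\frac{z^2}{48},\frac{z^4}{192}$. Their sum exceeds $\frac14$, so $L_2\ge1+z^2/2$. Finally,
\[
120\big[(1+\tfrac12z^2)L_1-1\big]=z\big[(z-\tfrac43)(3z^2-21z+38)+\tfrac23\big]>0 .\qedhere
\]
\end{proof}

For $d\le\frac34$, the following functions are nondecreasing on $[0,\infty)$:
\begin{equation}\label{e:mono}
xt+\sigma\eta\quad(0\le\sigma\le1),\qquad\qquad x(1-\eta/2)-\sigma t\quad(0\le\sigma\le\tfrac12+\tfrac s6).
\end{equation}
To see this, differentiate and use $\eta\le C^{-2}$ for the first and $\eta\le1-s/3$ for the second. In particular $E/b$ and $F/b$ are nondecreasing on $[0,\infty)$, and $F\ge0$ there.

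\begin{lemma}\label{l:Y}
Let $0\le d<\frac34$. There are $y_0>0$, $\zeta\in[1,\frac43]$ and $\kappa\in[0,\frac12(1-\delta)]$ such that, with $Y(x)=\int_{y_0}^x(E-\zeta F)$:
\begin{enumerate}
\item[(i)] $(y-y_0)(E-\zeta F)(y)\ge0$ for $y\ge0$;
\item[(ii)] $\int_0^{y_0}E\ge0$;
\item[(iii)] $E+\frac43F+\kappa Y\le0$ on $(-\infty,0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat $d>0$. The case $d=0$ follows by letting $d\to0$ along a sequence on which the three constants converge. Put
\[
r=\frac{1+\frac43d}{1-\frac43d},\qquad\Lambda=\frac{21}{10}d,\qquad y_0=\frac53+\frac{20}{21}\Big(\frac{\log r}{2d}-\frac43\Big)=\frac53+\frac{20}{21}\sum_{j\ge1}\frac{(4/3)^{2j+1}s^j}{2j+1}.
\]
Then $y_0\ge\frac53+w$ with $w=\frac34s(1+s)$, and hence $y_0-d\ge\frac43$. By \eqref{e:R} and Lemma~\ref{l:psi},
\begin{equation}\label{e:Rb}
R(y)\le r\,e^{\Lambda(y-y_0)}\qquad(y>d).
\end{equation}

\emph{The constants, and (i).} Define $\zeta$ by $R(y_0)=\frac{1+\zeta d}{1-\zeta d}$. Then $E-\zeta F$ is a positive multiple of $F_1-R(y_0)F_2$. This gives (i), since $F_1\le0<F_2$ on $[0,d]$ and $R$ is increasing. By \eqref{e:Rb}, $\zeta\le\frac43$. Since $\psi(z)\ge z-1/z$,
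\[
\frac{\operatorname{artanh}\zeta d}d\ge y_0-\frac1{\sqrt{y_0^2-s}}\ge y_0-\frac35\ge\frac{\operatorname{artanh}\frac{21}{20}d}d ,
\]
where the last step compares the two power series in $s$ term by term. So $\zeta\ge\frac{21}{20}$. Set
\[
\kappa=\frac{21}{40\zeta}\Big(1-\frac43d\Big)(1+\zeta d),\qquad\gamma=\frac{21}{20}(1-\delta).
\]
Then $\kappa\le\frac12(1-\delta)$ and $2\kappa\zeta\le\gamma$.

\emph{Proof of (ii).} By \eqref{e:id}, $\int_0^yE=\frac12\int_0^yJ-(bt)(y)$. Since $\sinh(dy)\le dy\,e^{sy^2/6}$,
\[
(bt)(y)\le e^{-s-\chi(y)},\qquad\chi(y):=\tfrac12y^2(1-\tfrac s3)-\log y-\tfrac s2 .
\]
The function $\chi$ increases on $[\frac53,\infty)$. For $s\le\frac9{16}$,
\[
\chi(\tfrac53+w)-\tfrac{25}{18}+\log\tfrac53\ge w\big(\tfrac{16}{15}-\tfrac59s+\tfrac{13}{32}w\big)-\tfrac{26}{27}s\ge\tfrac12s^2-\tfrac16s\ge-\tfrac1{72}.
\]
Hence $e^s(bt)(y_0)\le\frac53e^{-11/8}<0.43$. On the other hand, $\frac12e^s\int_0^{y_0}J\ge\frac14\sqrt\pi-\frac3{20}e^{-25/9}>0.43$.

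\emph{Proof of (iii).} We must show that $\Psi(y):=(E-\frac43F)(y)+\kappa Y(-y)\le0$ for $y\ge0$. We have
\[
Y(-y)=-2\int_0^{y_0}E-\int_{y_0}^y(E+\zeta F),\qquad E+\zeta F=\frac{2\zeta F_1+(1-\zeta d)(E-\zeta F)}{1+\zeta d}.
\]
By (i) and (ii), on either side of $y_0$,
\begin{equation}\label{e:Psi}
\Psi(y)\le\frac{1-\frac43d}{2d}\Big[F_1(y)-rF_2(y)-\Lambda\int_{y_0}^yF_1\Big].
\end{equation}
For $y>d$ we have $(\log F_2)'(y)=\frac1{y+d}-(y+d)+h(y-d)$, and the same formula holds for $F_1$ with $-d$ in place of $d$. Since $h\le\frac12<\frac97-\frac79$, the function $F_1$ decreases where $y-d\ge\frac97$, and $F_2$ decreases where $y>d$ and $y+d\ge\frac97$. We distinguish four ranges.

\smallskip
\emph{Range 1: $y\ge y_0$.} By \eqref{e:Rb},
\[
F_1(y)-rF_2(y)\le F_1(y)\log\frac{R(y)}r\le\Lambda(y-y_0)F_1(y)\le\Lambda\int_{y_0}^yF_1 ,
\]
and \eqref{e:Psi} gives $\Psi(y)\le0$.

\smallskip
\emph{Range 2: $\max\{\frac34,\frac97-d\}\le y\le y_0$.} By \eqref{e:Rb},
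\[
\Lambda\int_y^{y_0}F_1\le F_2(y)\int_y^{y_0}\Lambda re^{\Lambda(z-y_0)}dz=F_2(y)\big(r-re^{\Lambda(y-y_0)}\big)\le rF_2(y)-F_1(y),
\]
and \eqref{e:Psi} applies again.

\smallskip
\emph{Range 3: $\frac34\le y\le\frac97-d$.} In view of Range~2 it suffices to show $\Psi'\ge0$. Here $s\le(\frac97-y)^2\le(\frac{15}{28})^2$, so $\gamma\ge\frac12$. By (i), $\Psi'\ge E'-\frac43F'-\gamma F$, that is,
\[
\frac{\Psi'}b\ge2y+\tfrac43(y^2-1+s)+t(1-y^2)-st\big(1-\gamma+\tfrac83y\big)-\eta\big(\tfrac43y^2+y-\tfrac23\big)-\gamma y\big(1-\tfrac\eta2\big).
\]
The right side decreases in $\eta$. We have $\eta\le k(y)\le\frac58(2-y)$, because $k(y)/(2-y)$ is increasing and is below $0.62$ at $y=\frac97$. By \eqref{e:t} we also have $t(1-y^2)\ge y(1-y^2)-\frac s{16}$ and $st(1-\gamma+\frac83y)\le sy(\frac12+\frac83y)$. Substituting these bounds, and $\gamma=\frac{21}{20}-\frac{28}{15}s$ in the last term, gives
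\[
\frac{\Psi'}b\ge\Big(-\frac12+\frac{451}{480}y-\frac7{192}y^2-\frac16y^3\Big)-s\Big(\frac{25}{12}y^2-\frac15y-\frac{61}{48}\Big).
\]
On $[\frac34,\frac97]$ the first parenthesis is concave and exceeds $0.11$ at both ends. The second is convex and is at most $4(y-\frac45)$ at both ends. Therefore
\[
\Psi'/b\ge0.11-4\big(y-\tfrac45\big)_+\big(\tfrac97-y\big)^2\ge0.11-\tfrac{16}{27}\big(\tfrac{17}{35}\big)^3>0 .
\]

\smallskip
\emph{Range 4: $0\le y\le\frac34$.} By (ii) and $H(y_0)>0$, we have $Y(-y)\le\zeta H(y)-\int_0^yE$. So
\[
-\frac\Psi b\ge\big(1+\tfrac43y\big)\big(1-\tfrac\eta2\big)-\big(y+\tfrac43s\big)t-\frac\gamma2\big(1-\tfrac\eta4\big)-\kappa\Big(t-\frac1{2b}\int_0^yJ\Big).
\]
By Jensen's inequality $\int_0^yk^2\ge yk(y)$, and hence $b^{-1}\int_0^yJ\ge ye^{-s/2}/C\ge y(1-\frac{25}{32}s)$. The last subtracted term is thus at most $\frac y4(1-\delta)(1+\frac{25}{32}s)\le\frac y4(1-\frac{14}{15}s)$. The remaining expression decreases in $\eta$ and in $t$, and here $\eta\le1-\frac37y^2$ and $t\le y$. Therefore
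\[
-\frac\Psi b\ge\Big(\frac{17}{160}+\frac5{12}y-\frac{943}{1120}y^2+\frac27y^3\Big)+\frac s{10}\,(7-11y+y^2).
\]
The cubic is concave on $[0,\frac34]$ and exceeds $0.06$ at both ends. The last term is at least $-0.04$. So $\Psi\le0$.
\end{proof}

\begin{lemma}\label{l:E}
If $0\le d<\frac34$, then $|\av{E'}|\le\frac43\av{F'}$.
\end{lemma}

\begin{proof}
Take $y_0,\zeta,\kappa,Y$ from Lemma~\ref{l:Y}, and let
\[
Z(x)=\int_x^\infty(E+\zeta F)=bt+\tfrac12\int_x^\infty J+\zeta H .
\]
Balance gives $\av{Y'}=\av{Z'}=0$. By Lemma~\ref{l:Y}(i) and \eqref{e:mono}, there is $z_0\in[0,y_0]$ such that $E+\zeta F$ is nonpositive on $[-y_0,z_0]$ and nonnegative elsewhere. Since $Z(\infty)=0$ and $Z(-y_0)=2\int_0^{y_0}E+Z(y_0)\ge0$, we get $Z\ge0$ on $\mathbb R$.

Next, $Y'(x)=(E+\zeta F)(-x)$ and $Y(y_0)=0$. So $Y$ is nonnegative on $[-z_0,\infty)$ and increases on $(-\infty,-z_0]$, strictly by analyticity. If $\av Y<0$, then $Y-\av Y$ has exactly one zero, and Lemma~\ref{l:sc} gives the contradiction $\av{Y'}>0$. Hence $\av Y\ge0$.

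It follows that for some $\tau\in[0,1]$ the function
\[
N=E+\tfrac43F+\kappa\big(\tau Y-(1-\tau)Z\big)
\]
has mean zero. Since $Y+Z=2\zeta H+Y(\infty)\ge0$, Lemma~\ref{l:Y}(iii) gives $N\le0$ on $(-\infty,0]$. On $[0,\infty)$ write
\[
\frac Nb=\frac{E+\kappa\zeta(2\tau-1)H}b+\frac43\Big[x\Big(1-\frac\eta2\Big)-\Big(s+\frac34\kappa\Big)t\Big]-\frac\kappa2\,\eta\,e^{x^2}\!\int_x^\infty k^2+\frac{\kappa\tau Y(\infty)}b .
\]
The first two terms are nondecreasing by \eqref{e:mono}, because $\kappa\zeta\le\frac23$ and $s+\frac34\kappa\le\frac38+\frac s3\le\frac12+\frac s6$. The last two are nondecreasing because $\eta$, $e^{x^2}\int_x^\infty k^2$ and $b$ are positive and decreasing. So $N$ changes sign once, from negative to positive. Lemma~\ref{l:sc} gives $\av{E'}+\frac43\av{F'}=\av{N'}\ge0$. Reflecting $\rho$ reverses the sign of $\av{E'}$ and preserves $\av{F'}$, which gives the other inequality.
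\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:D}]
If $d<\frac34$, Lemmas~\ref{l:G} and~\ref{l:E} give $\av{E'}^2\le\frac{16}9\av{F'}^2<\av{F'}\av{G'}$. If $d\ge\frac34$, then $c<0$ by Lemma~\ref{l:M}, and \eqref{e:hess} gives $s\mathcal D>a_1a_2>0$.
\end{proof}

\section{Examples Outside the Hypotheses}\label{s:ex}

We now prove the three parts of Proposition~\ref{p:ex}.

\subsection{Case 1: Gaussian Kernel, Skewed Unimodal Electorate}

Take $q=1$, $m=s=0$ and $L=\frac23$. At $x=L$, to four decimals,
\begin{gather*}
H=0.6404,\qquad F=0.3201,\qquad E=-0.1243,\qquad G=0.6129,\\
F'=0.4092,\qquad E'=0.9368,\qquad G'=0.7480,
\end{gather*}
and $\int_{-L}^\infty E=0.1992$. For the moment let $\av\cdot$ denote integration against the measure
\[
w_1\delta_{-L}+\mathbf 1_{[-L,\infty)}\,dx+w_2\,dx ,
\]
where $\delta_{-L}$ is a unit point mass. The choice $w_1=H(L)/F(L)\approx2.001$ gives $\av F=0$. Since $w_1E(L)+\int_{-L}^\infty E<0<\int_{\mathbb R}E$, a unique $w_2>0$ gives $\av E=0$. Evaluating the right sides at $L$, we find
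\[
\av{F'}=w_1F'+F\approx1.14,\qquad\av{E'}=-w_1E'-E\approx-1.75,\qquad\av{G'}=w_1G'+G\approx2.11 .
\]
Hence $\mathcal D\approx-0.66$ and $\mathcal T=w_1\big(E(L)\av{F'}+F(L)\av{E'}\big)\approx-1.40$.

Approximate the three components by smooth, positive, integrable unimodal functions with common mode $-L$: the first weakly, and the other two boundedly almost everywhere. The equations $\av F=\av E=0$ form a nonsingular linear system for $(w_1,w_2)$, so they can be maintained by small changes of the weights. After normalization we obtain a smooth positive unimodal density with $\av{F'}>0$, $\mathcal D<0$ and $\mathcal T<0$. By \eqref{e:red}, at $q=1$ it has $\alpha<0$, $\mu=0$, $\mu'>0$ and $\be>0$.

At $s=0$ the function $H=k(1-k/4)$ is log-concave, since $(\log H)''\le-1+\frac13$. By Ibragimov's theorem $m\mapsto P(m,m)$ is unimodal, so the center maximizes $P$ on the diagonal for $q$ near $1$. Because $\be>0$, some polarized profile has a larger potential at $q=1$, and hence for $q$ near $1$. For $q$ slightly below $1$ we have $\mu<0$. The center is then stable, while the maximizers of $P$ are polarized. This proves (a).

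\subsection{Case 2: Perturbed Kernel, Log-Concave Electorate}

Let $\rho$ be uniform on $[-1,1]$, let $L=1/q$, and let the kernel be smooth and even. Symmetry gives $F^+=0$ on the line $m=0$, where $P=2-q\int_{-L}^Lg(x-\sqrt s)\,g(x+\sqrt s)\,dx$. Expanding and integrating by parts, we get $P=P|_{s=0}-q(e_1s+e_2s^2)+O(s^3)$, with
\[
e_1=2(gg')(L)-2\int_{-L}^Lg'^2,\qquad e_2=\tfrac16(gg''')(L)-\tfrac56(g'g'')(L)+\tfrac23\int_{-L}^Lg''^2 .
\]
So $\mu$ and $\be$ are positive multiples of $-e_1$ and $-e_2$. Also $\alpha<0$ whenever $g'(L)>0$.

For the Gaussian kernel, $e_1$ has a simple zero $L_0$ by Theorem~\ref{t:main}. Add to the kernel the term $\varepsilon^{5/2}\varphi((|x|-L_0)/\varepsilon)$, where $\varphi\in C_c^\infty$ and $\varphi'''(0)=1$. For small $\varepsilon$ the new kernel is smooth, positive and strictly decreasing in $|x|$, and it is Gaussian near $0$ and near infinity. It therefore satisfies Assumption~1 of \cite{MV}.

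The perturbation changes $e_1$ by $O(\varepsilon^{3/2})$ and $e_1'$ by $O(\varepsilon^{1/2})$. Thus $e_1$ has a simple zero $L_\varepsilon=L_0+O(\varepsilon^{3/2})$. There $g'''\sim-\frac12\varepsilon^{-1/2}$, while the other terms of $e_2$ stay bounded. So $\be>0$ for small $\varepsilon$. Fix such an $\varepsilon$ and convolve $\rho$ with a narrow centered Gaussian. The result is smooth, symmetric and log-concave, and the simple zero and the strict signs persist. This proves (b).

\subsection{Case 3: Gaussian Kernel, Symmetric Unimodal Electorate}

For a centered normal density with standard deviation $\sigma$, the formula for $\mu$ in \cite{MV} reads $q^2\mu=U(q/\sigma)$, where
\[
U(z)=\frac z{2\sqrt{z^2+2}}-\frac{z^3}{(z^2+1)^{3/2}}.
\]
At the center $0$, $\mu$ is linear in $\rho$. Mixing standard deviations $1$ and $1000$ with weights $0.01$ and $0.99$ gives $q^2\mu=0.01\,U(q)+0.99\,U(q/1000)$. At $q=\frac12$, $3$ and $100$ this is about $0.0009$, $-0.003$ and $0.029$, and it tends to $-\frac12$ as $q\to\infty$. This proves (c).

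\section{Conclusion}\label{s:end}

With Gaussian satisficing, the bifurcation diagram known for a Gaussian electorate has the same form for every log-concave electorate. It has one threshold and, up to relabeling, one stable equilibrium at each tolerance. Skewness can move the center and the threshold, but within this class it cannot lock in polarization. Coexistence of a stable center with a polarized equilibrium does occur just outside the class, for a unimodal electorate made of a concentrated core and a broad one-sided flank.

Two questions remain. Our estimates use the Gaussian form of the kernel, and Proposition~\ref{p:ex}(b) shows that some restriction on the kernel is necessary. We do not know which kernels give a global pitchfork for all log-concave densities; the Cauchy kernel studied in \cite{MV} is a natural next case. It is also open whether a comparable uniqueness result holds for three or more parties.

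\end{document}
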